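# A SHORT RUNTIME ANALYSIS OF CROSSOVER-BASED EVOLUTIONARY NEURAL ARCHITECTURE SEARCH FOR MULTICLASS CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evolutionary neural architecture search (ENAS) often combines crossover with mutation. A recent paper bounds the expected runtime of (μ+λ)-ENAS with crossover on the multiclass classification benchmark MCC by following how the population gains and loses diversity. We give a short proof of its main theorem that needs no information about diversity. With $M$ classes and size parameter $r$, the fitness takes $\mathcal O(r^2M^2)$ values, and each offspring improves on the best one with probability $\Omega(1/(\mu M))$ until an optimum is found. The expected runtime is therefore $\mathcal O(r^2M^2(\lambda+\mu M))$. This implies the original bound, removes its conditions on μ and λ, and covers every tie-breaking rule. A separate refinement gives $\mathcal O(rM(\lambda+\mu\ln(rM)))$, with explicit dependence on the mutation rate.

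## 1 INTRODUCTION

ENAS designs neural networks by evolving a population of architectures. Its theoretical study centers on the runtime, that is, the number of fitness evaluations spent before an optimum appears. Crossover seems to make this quantity harder to bound, because the effect of recombination depends on the whole population.

For elitist evolutionary algorithms, the standard tool is the fitness-level method (Wegener, 2003), which adds up the waiting times for improvements of the best individual. Sudholt (2017) subdivided each level according to the diversity of the population, and so proved that crossover speeds up the optimization of ONEMAX by a constant factor. When no speed-up is sought, a familiar shortcut is to count only the offspring created without crossover. It appears, for example, in the takeover lemma of Sudholt (2017) and in Corus et al. (2014).

For ENAS, Lv et al. (2025) introduced MCC and proved an $\mathcal O(rM\ln(rM))$ bound for the (1+1)-ENAS algorithm. Anonymous (2027), called the source paper below, then studied (μ+λ)-ENAS with crossover probability $1/2$ and mutation probability $c/(M-1)$, for a constant $c>0$. Its main result (Theorem 1 there) states that, under uniform tie-breaking with $\mu=\omega(r)$ and $\lambda=\omega(rM)$,

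$$\mathbb E[T]=\mathcal O\Big(\frac{e^c}{c^2}\,r^2M^3(\mu+\lambda)\max\Big\{\ln\mu\,\ln(rM),\ \frac{rM}{\mu}\Big\}\Big).\tag{1}$$

If also $\mu\ln\mu=o(rM/\ln(rM))$, this becomes

$$\mathbb E[T]=\mathcal O\Big(\frac{e^c}{c^2}\,r^3M^4\Big(1+\frac\lambda\mu\Big)\Big).\tag{2}$$

For a duplicate-based tie-breaking rule, its Theorem 3 states that

$$\mathbb E[T]=\mathcal O\Big(\frac{e^c}{c^2}\,r^2M^3(\mu+\lambda)\ln\mu\,\ln(rM)\Big).\tag{3}$$

The proof of (1), the only one we know of, adapts Sudholt's framework. It uses two phases, a distance between architectures, three population states per level, a takeover bound, and estimates for successful recombination and for the loss of diversity.

We ask whether this machinery is needed, and find that none of it is. Our contributions are as follows.

1. We derive (1), (2) and (3) from one elementary bound (Theorem 1 and Corollary 1). The proof consists of a check on a single cell and one waiting-time estimate. It invokes no earlier runtime result.
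2. We sharpen this bound to $\mathcal O(rM(\lambda+(e^c/c^2)\mu\ln(rM)))$, with a hidden constant independent of $c$ (Theorem 2). The first contribution does not depend on this refinement.

The method is the classical one, and we do not claim it as new. The closest earlier argument is the source paper's analysis of its *mutation-only* variant (Theorem 2 there), which follows a best individual through the two phases of Lv et al. (2025). Both papers also note that adding suitable blocks improves the fitness. We add two observations. First, following a best individual suffices for the algorithm with crossover as well. Second, a plain count of the fitness values already yields (1), so even the phases, the count of improvable cells and the harmonic sums of the mutation-only proof can be dropped.

## 2 PRELIMINARIES

We recall the objective function and the algorithm, both unchanged from the source paper.

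### 2.1 MULTICLASS CLASSIFICATION PROBLEM

Fix integers $M,r\ge2$, and put $n=2rM$ and $N=2r(M-1)$. MCC cuts the unit disk into $n$ equal sectors. A chord splits each sector into a triangle and a segment, with the positive areas

$$\mathrm{Ar}_{\rm tri}=\tfrac12\sin(2\pi/n),\qquad \mathrm{Ar}_{\rm seg}=\pi/n-\mathrm{Ar}_{\rm tri}.$$

Each of the $M$ classes occupies $2r$ triangles and $2r$ segments.

An architecture $\boldsymbol x$ consists of $M-1$ cells. Cell $m$ is a triple $(n_A^m,n_B^m,n_C^m)\in\mathbb N_0^3$ counting its blocks of types A, B and C, which cover segments, sectors and triangles, respectively.

**Definition 1** (Fitness function; Lv et al., 2025). *For each cell $m$, let*

$$I^m=\min\{n_B^m+n_C^m,\,2r\},\qquad J^m=\min\{n_B^m,r\}+\min\big\{n_A^m,\ r+\max\{r-n_B^m,0\}\big\}.$$

*Let $\epsilon^m=\max\{0,\min\{n_B^m-r,\ r-n_C^m\}\}$ if $m=M-1$, and $\epsilon^m=0$ otherwise. Write $S^m=J^m-\epsilon^m$, $\ \mathbb I=\sum_m I^m$ and $\mathbb S=\sum_m S^m$. The function to be maximized is*

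$$\mathcal F(\boldsymbol x)=\frac{\mathrm{Ar}_{\rm tri}(\mathbb I+2r)+\mathrm{Ar}_{\rm seg}(\mathbb S+2r)}{\pi}.\tag{4}$$

Lv et al. (2025, Lemma 3.2) identify (4) with the classification accuracy of $\boldsymbol x$ in their network model. Here the formula only specifies the objective, and we prove every property of it that we use.

### 2.2 (μ+λ)-ENAS

The algorithm first evaluates μ initial architectures. In each generation, it creates and evaluates λ offspring, independently, as follows.

1. Draw two parents independently and uniformly from the population.
2. With probability $p_c$, apply uniform crossover, which takes each cell from a random one of the two parents. Otherwise, copy a random one of the two parents.
3. Apply the operation of Definition 2 to each cell independently with probability $p_m=c/(M-1)<1$.

**Definition 2** (Mutation operation). *Draw a type $V\in\{A,B,C\}$ and one of three actions, uniformly and independently. Addition inserts a $V$-block. Deletion removes one. Modification turns one into a block of a uniformly chosen other type. The last two actions do nothing if the cell has no $V$-block.*

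Thus one operation adds a block of a prescribed type with probability $1/9$.

The μ fittest of the parents and offspring form the next population. The source paper resolves ties in fitness either uniformly or in favor of individuals with fewer duplicates. We allow any rule, since we only use that some fittest candidate survives. The runtime $T$ is the number of evaluations up to the first evaluation of a maximizer of $\mathcal F$.

## 3 RUNTIME ANALYSIS OF (μ+λ)-ENAS

This section presents the short argument. Its complete proofs are in Appendices A.1 and A.2.

### 3.1 ANALYSIS OUTLINE

**Step 1: Counting fitness values.** The fitness depends only on two integers in $[0..N]$, so it takes at most $n^2$ values.

**Step 2: Finding one improvement.** Some single added block improves any given non-optimal architecture.

**Step 3: Waiting for it.** Whatever the rest of the population is, an offspring is a best individual with exactly this block added with probability $\Omega(1/(\mu M))$.

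The first two steps follow from a statement about one cell.

**Lemma 1.** *Every cell satisfies $I^m,S^m\in[0..2r]$. If $I^m<2r$, then adding a C-block raises $I^m$ and does not lower $S^m$. If $I^m=2r$ and $S^m<2r$, then adding an A-block or adding a C-block raises $S^m$ and preserves $I^m$.*

### 3.2 ANALYSIS RESULT

Multiplying the number of fitness values by the waiting time gives the following bound.

**Theorem 1.** *Let $p_c=1/2$ and $p_m=c/(M-1)<1$, where $c>0$ is a constant. For all $\mu,\lambda\ge1$, every initial population and every tie-breaking rule, (μ+λ)-ENAS on MCC satisfies*

$$\mathbb E[T]\le\mu+n^2\Big(\lambda+\frac{18\mu}{p_m(1-p_m)^{M-2}}\Big)=\mathcal O\big(r^2M^2(\lambda+\mu M)\big).$$

**Corollary 1.** *In the same setting, (1) holds for all $\mu,\lambda\ge1$, (2) holds when $\mu\ln\mu=o(rM/\ln(rM))$, and (3) holds for all $\mu\ge2$.*

Corollary 1 contains the main theorem of the source paper, without the assumptions $\mu=\omega(r)$ and $\lambda=\omega(rM)$. It also contains that paper's Theorem 3. The restriction $\mu\ge2$ is implicit there, because the right-hand side of (3) vanishes at $\mu=1$.

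## 4 A SHARPER BOUND FOR CROSSOVER-BASED ENAS

This section is not needed for Corollary 1. It shows what is gained by restoring the two phases and the count of improvable cells used by Lv et al. (2025) and by the source paper's mutation-only analysis. To control the dependence on $c$, we also allow harmless mutations to accompany an improvement. Let $H_N=\sum_{d=1}^N1/d$. The proof is in Appendix A.3.

**Theorem 2.** *Let $p_c\le1/2$ and $0<c<M-1$, where $c$ may depend on $M$. For all $\mu,\lambda\ge1$, every initial population and every tie-breaking rule,*

$$\mathbb E[T]\le\mu+2N\lambda+18\mu N\Big(\frac{18}{7}\Big)^{c}\Big(1+\frac{9H_N}{c}\Big)=\mathcal O\Big(rM\Big(\lambda+\frac{e^c}{c^2}\,\mu\ln(rM)\Big)\Big),$$

*and the hidden constant is absolute.*

Two consequences follow. First, the bounds in Corollary 1 remain true when their hidden constants are required to be independent of $c$. Second, for $\mu\ge2$, both (1) and (3) can be lowered by a factor $\Omega(rM^2\ln\mu)$. Since the smaller bound holds under both tie-breaking rules, the gap between (1) and (3) does not separate the two rules.

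## 5 CONCLUSION

The known upper bounds for crossover-based ENAS on MCC follow from elitism, the small number of fitness values, and the existence of an improving one-block addition. Our results are upper bounds only, so they are compatible with the benefits of crossover and diversity seen in the source paper's experiments. Proving such a benefit would require an upper bound for one variant that falls below a lower bound for another, and we leave this open.

## REFERENCES

Anonymous. Runtime analysis of crossover-based evolutionary neural architecture search for multiclass classification problems. Submitted to ICLR, 2027.

Dogan Corus, Duc-Cuong Dang, Anton V. Eremeev, and Per Kristian Lehre. Level-based analysis of genetic algorithms and other search processes. arXiv:1407.7663, 2014.

Zeqiong Lv, Chao Qian, Yun Liu, Jiahao Fan, and Yanan Sun. Runtime analysis of evolutionary NAS for multiclass classification. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267:41648–41666, 2025.

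Dirk Sudholt. How crossover speeds up building block assembly in genetic algorithms. *Evolutionary Computation*, 25(2):237–274, 2017.

Ingo Wegener. Methods for the analysis of evolutionary algorithms on pseudo-Boolean functions. In *Evolutionary Optimization*, pp. 349–369. Springer, 2003.

## A APPENDIX

### A.1 PROOF OF LEMMA 1

*Proof.* We omit the index $m$. Since $r+\max\{r-n_B,0\}=2r-\min\{n_B,r\}$, we have

$$J=\min\big\{n_A+\min\{n_B,r\},\ 2r\big\}.$$

So $I,J\in[0..2r]$. If $\epsilon>0$, then $n_B>r$ and hence $J\ge r\ge\epsilon$. Thus $S\in[0..2r]$ as well.

Adding an A-block affects only $J$. Adding a C-block preserves $J$, cannot lower $I$, and cannot raise $\epsilon$. There are three cases.

- If $I<2r$, a C-block raises $I$.
- If $I=2r$ and $J<2r$, an A-block raises $J$.
- If $I=J=2r$ and $\epsilon>0$, then $n_B-r\ge r-n_C$. Hence $\epsilon=r-n_C$, and a C-block lowers $\epsilon$. □

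### A.2 PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* By Lemma 1, $(\mathbb I,\mathbb S)\in[0..N]^2$. Hence $\mathcal F$ takes at most $(N+1)^2\le n^2$ values.

Suppose that the best fitness $v$ in the population is not optimal, and let $\boldsymbol x$ be an individual attaining it. Some cell of $\boldsymbol x$ has $I^m<2r$ or $S^m<2r$. By Lemma 1 and (4), adding a suitable block to that cell raises the fitness. An offspring is therefore fitter than $v$ if it skips crossover, is copied from $\boldsymbol x$, receives this addition, and has no other cell mutated. Conditional on everything before the creation of that offspring, this has probability at least

$$q=\frac12\cdot\frac1\mu\cdot\frac{p_m}{9}\cdot(1-p_m)^{M-2}.$$

So an offspring fitter than $v$ appears after at most $1/q$ evaluations in expectation, and fewer than λ further evaluations finish its generation. (This accounting is that of Sudholt, 2017, Lemma 3.) Since a fittest candidate always survives, the best fitness exceeds $v$ from then on. Summing over all values $v$ and adding the initial evaluations gives

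$$\mathbb E[T]\le\mu+n^2(\lambda+1/q).$$

For fixed $c$ and $M>c+1$, the numbers $(1-p_m)^{M-2}$ are positive and tend to $e^{-c}$ as $M\to\infty$, so they are bounded away from zero. Thus $1/q=\mathcal O(\mu M)$, and $n=2rM$ gives the asymptotic form. □

*Proof of Corollary 1.* Theorem 1 gives $\mathbb E[T]=\mathcal O(r^2M^3(\mu+\lambda))$. The other factors in (1) and (3) are bounded below: $e^c/c^2>1$ for all $c>0$, while $\ln\mu\ln(rM)\ge\ln2\ln4$ for $\mu\ge2$, and $rM/\mu\ge4$ for $\mu=1$. This proves (1) and (3). If $\mu\ln\mu=o(rM/\ln(rM))$, the maximum in (1) eventually equals $rM/\mu$, which gives (2). □

### A.3 PROOF OF THEOREM 2

*Proof.* **Levels.** Let $\theta=2\pi/n$. Then $\mathrm{Ar}_{\rm tri}+\mathrm{Ar}_{\rm seg}=\theta/2$ and $\mathrm{Ar}_{\rm seg}=(\theta-\sin\theta)/2\le\theta^3/12$. As $n\ge8$,

$$\frac{\mathrm{Ar}_{\rm tri}}{\mathrm{Ar}_{\rm seg}}\ge\frac{3n^2}{2\pi^2}-1>n-1>N.$$

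Hence $\mathcal F$ orders architectures lexicographically by $(\mathbb I,\mathbb S)$, as observed by Lv et al. (2025). The non-optimal architectures thus fall into $2N$ levels ordered by fitness, namely

$$\{\mathbb I=N-d\}\quad\text{and}\quad\{\mathbb I=N,\ \mathbb S=N-d\},\qquad d\in[1..N].$$

Let a best individual $\boldsymbol x$ lie in a level with parameter $d$. Each cell accounts for at most $2r$ of the deficit $d$. By Lemma 1, there are therefore $k\ge d/(2r)$ cells in each of which a designated addition lifts $\boldsymbol x$ to a higher level. Note that $kp_m\ge cd/N$.

**Harmless mutations.** Mutate a copy of $\boldsymbol x$, and call cell $m$ *safe* if neither $I^m$ nor $S^m$ decreases. For $m<M-1$, the three additions and the modification of a C-block into a B-block all leave the cell safe. One operation is of this kind with probability $1/3+1/18=7/18$. By the weighted AM–GM inequality, the cell is safe with probability at least

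$$(1-p_m)+\tfrac7{18}\,p_m\ge(7/18)^{p_m}.$$

The last cell is safe if it is not mutated or if an A- or C-block is added, so it is safe with probability at least $2/9$. By independence, the event $E$ that all cells are safe has probability at least $\frac29(7/18)^c$.

**Leaving a level.** Since $E$ imposes a separate condition on each cell, the cells remain independent given $E$. Each designated addition leaves its cell safe, so its conditional probability is at least $p_m/9$. Given $E$, at least one of them occurs with probability at least

$$1-\Big(1-\frac{p_m}9\Big)^k\ge1-\frac1{1+kp_m/9}\ge\Big(1+\frac{9N}{cd}\Big)^{-1},$$

and the result then lies in a higher level. An offspring starts as a copy of $\boldsymbol x$ with probability at least $1/(2\mu)$. So each offspring reaches a higher level with probability at least $q_d$, where

$$\frac1{q_d}=9\mu\Big(\frac{18}7\Big)^c\Big(1+\frac{9N}{cd}\Big).$$

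The waiting-time argument of Appendix A.2, applied to these $2N$ levels, gives

$$\mathbb E[T]\le\mu+2\sum_{d=1}^N\Big(\lambda+\frac1{q_d}\Big),$$

which is the stated explicit bound.

Finally, $18/7<e$ implies that $(c^2+9c)\big(18/(7e)\big)^c$ is bounded on $c>0$. Hence $(18/7)^c(1+9/c)=\mathcal O(e^c/c^2)$ with an absolute constant. Together with $1\le H_N=\mathcal O(\ln(rM))$ and $e^c/c^2>1$, this gives the asymptotic form. □
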